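# Almost Sure Stability of Invertible Switched Systems: How Large Must a Graph Lift Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of Lyapunov certificates for almost sure stability grows with the state dimension $n$, for linear systems switched by a stochastic graph. We exhibit two invertible matrices of norm $2$ whose almost sure growth rate under a fair coin is $1$. Any graph that reproduces the switching law needs $2^{\Omega(n)}$ nodes to certify, by means of norms, a fixed rate below $2$. For polynomials of degree $d$, a similar pair gives $2^{\Omega(n/d)}$. We then prove three converse theorems for invertible modes and strongly connected graphs, with accuracy measured relative to a bound on the modes and their inverses. For a fixed graph and accuracy, $2^{O(n\log n)}$ nodes and quadratic norms always suffice. The size becomes polynomial in $n$ if convexity is given up, by using $\ell_q$ quasi-norms on the original graph. It also becomes polynomial if exact conservation of the law is given up: with high probability, one sampled graph with quadratic norms is accurate for all invertible systems of dimension $n$ at once.

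## 1 Introduction

A switched linear system is described by matrices $A_1,\dots,A_M\in\mathbb R^{n\times n}$ and by the recursion
$$x(k+1)=A_{\sigma_k}x(k),\qquad k\in\mathbb N,\tag{1}$$
in which the signal $\sigma$ chooses the active mode. When $\sigma$ is produced by an automaton or a Markov chain, stability is usually certified by attaching a Lyapunov function to each node of a graph. The cost of such a test depends on the size of the graph and on the family of functions, called the *template*.

For two notions of stability this cost is well understood. Mean square stability needs only one quadratic form per state of the Markov chain [2]. For worst-case stability, quadratic forms depending on the last $R$ transitions approximate the growth rate within a factor $n^{1/(2R+2)}$ [3, Corollary 3.6]. For a fixed automaton and accuracy, polynomially many nodes in $n$ are therefore enough. The size can be unbounded when the stability margin vanishes [4], and adaptive constructions of the graph are studied in [5].

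Almost sure stability is governed by the top Lyapunov exponent [6], which cannot be approximated algorithmically if singular modes are allowed [7]. Protasov and Jungers [8] gave convergent bounds, with rates whose constants depend on the matrices. For invertible i.i.d. modes, the exponent is continuous [9], and deviation estimates with system-dependent constants hold when it is simple [10]. Della Rossa and Jungers [1] carried the method of [3] to the stochastic setting. Their *step lift* and *path lift* enlarge the graph while conserving the law of the signal, and they proved that the step lift is asymptotically exact. These results do not tell whether the polynomial guarantee of the deterministic theory survives, for these lifts or for better ones.

We show that it does not, and we identify the cause. For invertible systems, a certificate can have any two of the following properties, but in general not all three: it conserves the switching law, it uses norms, and it has polynomial size.

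- **Lower bounds.** For two well-conditioned modes switched by a fair coin, every law-preserving graph needs $2^{\Omega(n)}$ nodes before norms improve on the trivial bound $\max_i\|A_i\|$ by a constant factor. For polynomials of degree $d$ the bound is $2^{\Omega(n/d)}$ (Theorem 1). With norms, the step and path lifts can need $2^{\Omega(n^2)}$ edges (Proposition 1).
- **Upper bounds.** Suppose that the graph is strongly connected and that $\|A_i^{\pm1}\|\le e^L$ with $L\ge1$. The growth rate is approximated within a factor $e^{\varepsilon L}$ by quasi-norms with polynomially many terms on the original graph (Theorem 2). The same accuracy is reached by quadratic norms on a law-preserving lift, with $2^{O(n\log n)}$ nodes when the graph and $\varepsilon$ are fixed (Theorem 3). It is also reached by quadratic norms on a random graph of polynomial size that does not depend on the matrices (Theorem 4).

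Here "polynomial" refers to $n$, $1/\varepsilon$ and the inverse of the smallest stationary edge probability. No irreducibility, positivity or gap between exponents is assumed of the matrices.

Several ingredients are borrowed. The hard systems elaborate on Kifer's example [11]. The upper bounds use a quantitative form of the passage from almost sure stability to moments of small order [6]. Its proof uses a rescaling device of Bochi [12] and record times in the spirit of [13]. The sampling in Theorem 2 follows the method for embedding subspaces of $L_q$ [14], and Theorem 4 is analogous to the test sequences of [15].

Section 2 fixes the setting. Section 3 contains the lower bounds. Section 4 proves the moment estimate, from which Section 5 derives the three constructions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $u_1,\dots,u_n$ for the canonical basis. For $q>0$, we set $\|x\|_q=(\sum_j|x_j|^q)^{1/q}$.

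### 2.1 Stochastic Graphs and Lyapunov Multi-Functions

**Definition 1 (Stochastic graph [1]).** A stochastic graph $\mathcal G=(S,E,p)$ has a finite set of nodes $S$, labeled edges $E\subset S\times S\times\{1,\dots,M\}$, and probabilities $p(e)>0$ that sum to one over the edges leaving each node.

Graphs are assumed strongly connected. When a construction gives a graph that is not, we keep a *terminal component*, that is, a strongly connected component that no edge leaves.

Let $\xi$ be the invariant distribution on $S$. For an edge $e:a\to b$, put $\omega_e=\xi(a)p(e)$, and let $\omega=\min_e\omega_e$. Then $p(e)\ge\omega$ and $|S|\le|E|\le1/\omega$.

Given $\mathcal A=\{A_1,\dots,A_M\}$, let $A_e$ be the mode that labels $e$. For a path $w=(e_0,\dots,e_{k-1})$, put $|w|=k$, $p(w)=\prod_tp(e_t)$ and $A_w=A_{e_{k-1}}\cdots A_{e_0}$. The random path visits the nodes $a_0,a_1,\dots$, and $G_k$ is the product along its first $k$ edges. We write $\mathbb P_a,\mathbb E_a$ when $a_0=a$, and $\mathbb P,\mathbb E$ when $a_0$ has law $\xi$.

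By the Furstenberg–Kesten theorem, $k^{-1}\log\|G_k\|$ converges almost surely to a constant $\lambda$. The *probabilistic spectral radius* is $\rho_0(\mathcal A,\mathcal G)=e^\lambda$. Almost sure stability of (1) is equivalent to $\rho_0<1$ [1, Proposition 1].

**Definition 2 (Lyapunov multi-function [1]).** A Lyapunov multi-function (LMF) with rate $\rho>0$ is a family $(f_a)_{a\in S}$ of continuous, positive definite, positively homogeneous functions such that
$$\sum_{e:a\to b}p(e)\log f_b(A_ex)\le\log\rho+\log f_a(x)\qquad\forall a\in S,\ x\ne0.\tag{2}$$
Sums of this form run over all edges leaving $a$.

Iterating (2) gives
$$\mathbb E_a\log f_{a_k}(G_kx)\le k\log\rho+\log f_a(x).\tag{3}$$
Integrating over a Gaussian $x$ and letting $k\to\infty$ shows that $\rho_0\le\rho$.

A *quadratic norm* is a function $x\mapsto|Zx|$ with $Z$ invertible. The template $\mathcal P_d$ consists of the positive definite functions
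$$f(x)=\sup_{g\in\Gamma}|g(x)|^{1/d},$$
where $\Gamma$ is any bounded set of real homogeneous polynomials of degree $d$. Thus $\mathcal P_1$ is the set of all norms. The template $\mathcal P_d$ contains the $d$-th roots of positive definite forms of degree $d$, sums of squares included, and their maxima.

**Definition 3 (Exact lift).** An exact lift of $\mathcal G$ is a stochastic graph on the same alphabet whose stationary label process has the same law as that of $\mathcal G$.

The path lift of degree $R$ in [1], whose nodes record the last $R$ edges, is exact. The $K$-step lift, whose edges stand for paths of length $K$, gives an exact lift once these edges are subdivided. The definition also allows randomized memory and nodes that predict future labels.

The upper bounds use the following hypothesis, which implies $|\lambda|\le L$.

**Assumption 1.** The modes are invertible, and $\|A_i\|,\|A_i^{-1}\|\le e^L$ for all $i$, where $L\ge1$.

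Given $\varepsilon\in(0,1)$, we set $\Pi=2n/(\omega\varepsilon)$. The constants implicit in $\Pi^{O(\cdot)}$ are absolute.

### 2.2 Auerbach Bases and Uniform Sampling

For $0<s\le1$, an *$s$-seminorm* is a subadditive function $H:\mathbb R^n\to[0,\infty)$ with $H(tx)=|t|^sH(x)$. It is an *$s$-norm* if it vanishes only at $0$. An *Auerbach basis* of an $s$-norm is a matrix $X=[x_1,\dots,x_n]$ maximizing $|\det X|$ subject to $H(x_j)=1$ for all $j$.

**Lemma 1.** For an Auerbach basis $X$ and all vectors $y_j,c,\zeta,y$,
$$\prod_jH(y_j)\ge\big|\det X^{-1}[y_1,\dots,y_n]\big|^s,\tag{4}$$
$$\|c\|_\infty^s\le H(Xc)\le n\|c\|_\infty^s,\tag{5}$$
$$|\langle\zeta,y\rangle|^s\le H(y)\sum_j|\langle\zeta,x_j\rangle|^s.\tag{6}$$

*Proof.* Normalizing the $y_j$ gives (4). Replacing one column of $X$ by $Xc$ gives the left side of (5), and subadditivity gives the right side. For (6), write $y=Xc$ and use (5). ∎

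The next statement combines the Vapnik–Chervonenkis theorem with Warren's bound on sign patterns of polynomials; see [16, Chapters 4 and 8].

**Lemma 2.** Let $\nu$ be a probability on a countable set. For each element $w$, let $F_w$ be a real polynomial of degree at most $\Delta$ in $\theta\in\mathbb R^k$. Let $\eta,\beta\in(0,1)$, and let $\hat\nu$ be the empirical measure of
$$m\ge C\eta^{-2}\big(k\log(2\Delta)+\log(1/\beta)\big)$$
independent samples, where $C$ is an absolute constant. With probability at least $1-\beta$, the measures $\nu$ and $\hat\nu$ differ by at most $\eta$ on every set $\{w:F_w(\theta)>t\}$, with $\theta\in\mathbb R^k$ and $t\in\mathbb R$.

We use it after integration over thresholds. If $g$ is continuous and increasing, and $w\mapsto g(F_w(\theta))$ takes values in an interval of length $\ell$, then its means under $\nu$ and $\hat\nu$ differ by at most $\eta\ell$.

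## 3 Size of Exact Lifts: Lower Bounds

In this section $\log$ has base $2$. The *fair coin* $\mathcal C$ is the graph with one node and two loops, labeled $\pm1$, each of probability $1/2$.

### 3.1 Arbitrary Exact Lifts

**Definition 4 (The delayed walk).** Given integers $r,m\ge1$, put $\ell=4r+1$ and identify $Z=\{-2r,\dots,2r\}$ with $\mathbb Z/\ell\mathbb Z$. Let $V=\{0,\dots,m-1\}\times Z$. For $n>m\ell$, index $m\ell$ of the canonical basis vectors by $V$. For $\sigma=\pm1$, define
$$A_\sigma u_{(j,z)}=2^{\operatorname{sgn}z}\,u_{(j-1,z)}\quad(j\ge1),\qquad A_\sigma u_{(0,z)}=2^{\operatorname{sgn}z}\,u_{(m-1,z+\sigma)}.$$
Both matrices fix the other basis vectors, one of which is called $u_*$.

We have $\|A_\sigma^{\pm1}\|=2$. For $v\in V$, write
$$G_ku_v=2^{T_k(v)}u_{v_k}.$$
The map $v\mapsto v_k$ is a bijection of $V$. Moreover $|T_k(v)|\le k$ and $\sum_vT_k(v)=0$. In $m$ steps, $(j,z)$ moves to $(j,z+\sigma_j)$.

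Under the fair coin, the system therefore consists of $m$ independent simple random walks on $Z$. Each is expanded on one half of the cycle and contracted on the other. The ergodic theorem gives $T_k(v)/k\to0$ almost surely, so $\rho_0(\mathcal A,\mathcal C)=1$.

To detect this cancellation, a certificate must give very different weights to different positions of a walk. Each coin toss then moves these weights abruptly, unless the nodes account for its outcome. The following lemma will show that functions of low degree cannot tolerate such jumps.

**Lemma 3.** Let $f\in\mathcal P_d$ and $v\in V$, and let $\gamma$ be a standard Cauchy variable. There is a convex piecewise affine function $\varphi$, with slopes in $\{0,1/d,\dots,1\}$, such that
$$\varphi(\theta)-1\le\mathbb E_\gamma\log f(\gamma2^\theta u_v+u_*)\le\varphi(\theta)+\tfrac32\qquad\forall\theta\in\mathbb R.\tag{7}$$
Moreover $\varphi(\theta)=\log f(u_*)$ near $-\infty$, and $\varphi(\theta)=\theta+\log f(u_v)$ near $+\infty$.

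*Proof.* Let $c_i$ be the supremum, over $g\in\Gamma$, of the modulus of the coefficient of $t^i$ in $g(tu_v+u_*)$. Then $c_0=f(u_*)^d$ and $c_d=f(u_v)^d$. Put $\varphi(\theta)=d^{-1}\max_i(\log c_i+i\theta)$.

The Poisson formula gives $\mathbb E\log|\gamma-z|=\log|\mathrm i-z|$ when $\operatorname{Im}z\le0$. By conjugation, $\mathbb E\log|\gamma-z|\ge\log\max(1,|z|)$ for all complex $z$. Every coefficient of a polynomial $c\prod_k(t-z_k)$ of degree at most $d$ has modulus at most $2^d|c|\prod_k\max(1,|z_k|)$. Applying this to $g(t2^\theta u_v+u_*)$ and taking the supremum over $g$ proves the lower bound.

For the upper bound, $f(\gamma2^\theta u_v+u_*)\le2^{\varphi(\theta)}(1+|\gamma|)$, and $\mathbb E\log(1+|\gamma|)\le\frac12+\mathbb E\log|\gamma+\mathrm i|=\frac32$. ∎

**Theorem 1 (Exponential size of exact lifts).** For every $\delta\in(0,1)$ there is $c>0$ with the following property. For all $d\ge1$ and $n\ge d/c$, there is a pair $\mathcal A$ of $n\times n$ matrices with $\|A_\sigma^{\pm1}\|=2$ and $\rho_0(\mathcal A,\mathcal C)=1$ such that, if an exact lift of $\mathcal C$ has an LMF in $\mathcal P_{d'}$, $d'\le d$, with rate $\rho\le2^{1-\delta}$, then it has at least $2^{cn/d}$ nodes.

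*Proof.* Take the delayed walk with
$$\eta=\delta/11,\qquad r=\lceil90d/\eta^3\rceil,\qquad m=\lfloor(n-1)/\ell\rfloor.$$
Put $t=\lceil\eta r^2\rceil$ and $B=\eta mt$. We treat $d'=d$; a smaller degree only improves (8) below.

Consider an exact lift with $N$ nodes and an LMF $(f_a)$ as in the statement. Expectations refer to its stationary path, whose labels are independent fair signs. Set
$$h_a(v)=\log f_a(u_v),\qquad\bar h_a(v)=h_a(v)-\log f_a(u_*).$$

*Step 1: the weights have small jumps on average.* Let $\varphi_{a,v}$ be given by Lemma 3 for $f_a$. Apply (3) with $k=m$ and $x=\gamma2^\theta u_v+u_*$. Since $\rho\le2$, (7) gives
$$\mathbb E_a\,\varphi_{a_m,v_m}\big(\theta+T_m(v)\big)\le\varphi_{a,v}(\theta)+4m\qquad\forall a,v,\theta.$$
For $0\le i\le d$, define
$$\psi_{a,v}(i)=\min_\theta\big(\varphi_{a,v}(\theta)-i\theta/d\big),\qquad\Delta_i=\psi_{a_m,v_m}(i)-\psi_{a_0,v}(i)+\tfrac idT_m(v).$$
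In particular $\psi_{a,v}(0)=\log f_a(u_*)$ and $\psi_{a,v}(d)=h_a(v)$.

Fix $1\le i\le d$. No slope of $\varphi_{a,v}$ lies strictly between $(i-1)/d$ and $i/d$. Hence the minima defining $\psi_{a,v}(i-1)$ and $\psi_{a,v}(i)$ are attained at a common point $\theta$. At that point, when $a_0=a$,
$$\varphi_{a_m,v_m}\big(\theta+T_m(v)\big)-\varphi_{a,v}(\theta)\ge\max(\Delta_{i-1},\Delta_i).$$
It follows that $\mathbb E\max(\Delta_{i-1},\Delta_i)\le4m$.

Now let $v$ be uniform on $V$ and independent of the path. Then $(a_m,v_m)$ has the law of $(a_0,v)$, and $\mathbb ET_m(v)=0$. So every $\Delta_i$ has mean zero, and therefore $\mathbb E|\Delta_i-\Delta_{i-1}|\le8m$. Summing over $i$ and using $|T_m|\le m$, we obtain
$$\mathbb E\,\big|\bar h_{a_m}(v_m)-\bar h_{a_0}(v)\big|\le9dm.\tag{8}$$

*Step 2: on a small graph, most weight profiles are flat.* Call $(b,j)$ *steep* if $\max_zh_b(j,z)-\min_zh_b(j,z)>B$. Let $\beta$ be the probability that $(a_m,j)$ is steep, with $j$ uniform. Define
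$$D_j(a,b,\sigma)=\sum_{z\in Z}\big|\bar h_b(j,z+\sigma)-\bar h_a(j,z)\big|.$$
By (8), $\mathbb ED_j(a_0,a_m,\sigma_j)\le9dm\ell$.

Since $\ell$ is odd, steps of length two form a single cycle through $Z$. For steep $(b,j)$ this gives
$$D_j(a,b,1)+D_j(a,b,-1)\ge\sum_z|h_b(j,z+1)-h_b(j,z-1)|>2B.$$
In that case choose a sign $\tau_j(a,b)$ with $D_j(a,b,\tau_j(a,b))>B$. Otherwise put $\tau_j(a,b)=0$.

With $\tau_j=\tau_j(a_0,a_m)$, the indicator that $(a_m,j)$ is steep equals $2\cdot\mathbf 1_{\{\sigma_j=\tau_j\}}-\tau_j\sigma_j$. By Markov's inequality,
$$\beta\le\frac{18dm\ell}B+\frac1m\,\mathbb E\max_{a,b}\Big(-\sum_{j<m}\tau_j(a,b)\sigma_j\Big)\le\eta+2\sqrt{\frac{\ln N}m}.\tag{9}$$
For the first term we used $\ell\le5r$ and $B\ge\eta^2mr^2$. For the second, the expected maximum of $N^2$ sums of $m$ independent signs, with coefficients in $[-1,1]$, is at most $\sqrt{2m\ln N^2}$.

*Step 3: flat profiles cannot offset the expansion.* Define
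$$g_a(j)=\min\Big\{h_a(j,r),\ B+\min_zh_a(j,z)\Big\}.$$
If $(a,j)$ is not steep, put $v^*=(j,r)$. If it is steep, let $v^*$ minimize $h_a$ over $\{j\}\times Z$. In both cases $h_a(v^*)\le g_a(j)$. Also $h_b(j,z)\ge g_b(j)-B$ for all $b$ and $z$.

Apply (3) with $x=u_{v^*}$ and $k=mt$. After $k$ steps the first index is again $j$, so
$$\mathbb E_a\big[g_{a_k}(j)-B+T_k(v^*)\big]\le g_a(j)+k\log\rho.$$
Average over $j$ and over the stationary law of $a$. The terms in $g$ cancel, leaving $k\log\rho\ge\mathbb ET_k(v^*)-B$.

We have $T_k(v^*)=k$ unless $(a_0,j)$ is steep or the walk started at $r$ moves a distance $r$ within $t$ tosses. The first event has probability $\beta$. By Kolmogorov's inequality, the second has probability at most $t/r^2\le2\eta$. Using (9),
$$1-\delta\ge\log\rho\ge1-2\beta-4\eta-\eta\ge1-7\eta-4\sqrt{\ln N/m}.$$
Thus $\ln N\ge\eta^2m$. Since $\ell\le500d/\eta^3$, this proves the claim for $c$ small enough. ∎

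**Remark 1.** Multiply the pair by $2^{\delta-1}$, with $\delta$ small. The system then decays almost surely at a rate close to $1/2$, and its modes have norm close to $1$. Even so, proving its stability with norms on an exact lift requires exponentially many nodes.

Raising the degree does not restore polynomial size. Take $d=\lfloor\sqrt n\rfloor$ with $n$ large. A certificate made of forms of one degree then has at least $2^{c\sqrt n}$ nodes, or else its forms belong to a space of dimension at least $2^{\sqrt n}$.

### 3.2 The Step Lift and the Path Lift

The two lifts of [1] satisfy a stronger lower bound.

**Proposition 1.** For every $\delta\in(0,1)$ there is $c>0$ such that, for each $n\ge1/c$, some delayed walk in dimension $n$ has the following property. An LMF of norms with rate $2^{1-\delta}$ on the path lift of $\mathcal C$ of degree $R$ requires $R\ge cn^2$. An LMF of norms with rate $2^{(1-\delta)K}$ on the $K$-step lift requires $K\ge cn^2$.

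*Proof.* Take $m=1$ and $r=\lfloor(n-2)/4\rfloor$, so that $V=Z$. Put $w=(\sigma_{-R},\dots,\sigma_{-1})$ and $w'=(\sigma_{K-R},\dots,\sigma_{K-1})$. In both cases, with $K=1$ or $R=0$ respectively, we have norms $f_w$ satisfying
$$\mathbb E[\log f_{w'}(G_Kx)\mid w]\le(1-\delta)K+\log f_w(x).$$
This inequality persists for multiples of $K$. After increasing $K$ by at most $n$, we may assume $K\ge n$.

Let $\Delta(z)=\log f_{w'}(G_Ku_z)-\log f_w(u_z)$. Denote its maximum over $Z$ by $\Delta_{\max}$ and its average by $\bar\Delta$. Take $x=\sum_z\gamma_zu_z/f_w(u_z)$, with $\gamma_z$ independent and uniform on $[-1,1]$. Then $f_w(x)\le n$. At a maximizing $z$, a supporting functional of $f_{w'}$ gives $f_{w'}(G_Kx)\ge2^{\Delta_{\max}}|\gamma_z+y|$, where $y$ does not depend on $\gamma_z$. Since $\mathbb E\ln|\gamma_z+y|\ge-1$,
$$\mathbb E\Delta_{\max}\le(1-\delta)K+\log(en).$$

Put $\alpha=\cos\frac\pi{2r+1}$. Let $\chi(z)$ be proportional to $\sin\frac{\pi z}{2r+1}$ on $\{1,\dots,2r\}$ and zero elsewhere, with $\chi\ge0$ and $\sum\chi^2=1$. Consider the stationary chain $(z_k)$ with invariant law $\chi^2$ and transition probabilities $\chi(z\pm1)/(2\alpha\chi(z))$. Let $\mathbb Q$ be the law of its increments.

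By Cauchy–Schwarz, each word of length $k$ has $\mathbb Q$-probability at most $(2\alpha)^{-k}$. The chain stays in the expanding half, so stationarity gives $\mathbb E_{\mathbb Q}\Delta_{\max}\ge\mathbb E_{\mathbb Q}\Delta(z_0)=K$.

The function $\Delta_{\max}-\bar\Delta$ is nonnegative and depends on $R+K$ labels. Also $\bar\Delta$ has mean zero under every stationary law. Hence $\mathbb E\Delta_{\max}\ge\alpha^{R+K}K$, and
$$\alpha^{R+K}\le1-\delta+\log(en)/n.$$
Since $1-\alpha=O(n^{-2})$, the claim follows. ∎

## 4 Probabilistic Spectral Radius and Moments of Small Order

From now on logarithms are natural and Assumption 1 holds. In this section $A_e$ may depend on the edge itself and not only on its label. Our aim is to show that a moment of inverse polynomial order already grows at a rate close to $\rho_0$. We fix
$$T=6(n/\omega)^3,\qquad J=L+2\log n\le2nL,\qquad s=\frac1{10TJ}.$$

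**Lemma 4.** Let $X_a$ be invertible matrices, and put $B_e=X_b^{-1}A_eX_a$ for $e:a\to b$. Then
$$\sum_e\omega_e\log|\det B_e|\ge-nL.\tag{10}$$
If $\|B_e\|\le e^{L'}$ for all $e$, with $L'\ge L$, then $\|B_e^{-1}\|\le e^{3nL'/\omega}$ for all $e$.

*Proof.* The terms $\log|\det X_a|$ cancel because $\xi$ is invariant, which gives (10). Each $\log|\det B_e|$ is at most $nL'$, so by (10) each is at least $-2nL'/\omega$. Conclude with $\|B^{-1}\|\le\|B\|^{n-1}/|\det B|$. ∎

For a family $\phi=(\phi_a)$ of $s$-seminorms, define
$$\phi^\sharp_a(y)=\sup_{w:a\to b}e^{-sJ|w|}\phi_b(A_wy),\qquad U_a(y)=\sum_{k\ge0}e^{-k/T}\,\mathbb E_a\phi_{a_k}(G_ky).$$
The supremum runs over all paths leaving $a$, including the empty one. Both are families of $s$-seminorms, and they have the same zeros. The next lemma compares the best path with a random one.

**Lemma 5.** If the $\phi^\sharp_a$ are $s$-norms, then $\phi_a^\sharp\le3nU_a$ for all $a$.

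*Proof.* We have $\phi_a\le U_a$ and $\sum_{e:a\to b}p(e)U_b(A_ey)\le e^{1/T}U_a(y)$. Let $X_a=[x_{a,j}]$ be Auerbach bases of the $U_a$, and put $t_{e,j}=U_b(A_ex_{a,j})$. The preceding inequality, together with (4) and (10), gives
$$\sum_{e,j}\omega_e(t_{e,j}-1)\le\frac{2n}T,\qquad\sum_{e,j}\omega_e\log t_{e,j}\ge-snL\ge-\frac nT.$$
The function $t-1-\log t$ is nonnegative, and it is at least $\frac12\log^2t$ for $t\ge1$. Hence $\log t_{e,j}\le\sqrt{6n/(\omega T)}=\omega/n$. By (5),
$$\|X_b^{-1}A_eX_a\|\le ne^\Delta,\qquad\text{where }\Delta=\frac\omega{ns}.$$

We now shorten the gaps between singular values, as in [12]. Write $X_a=O_ae^{h_a}O_a'$, with $O_a,O_a'$ orthogonal and $h_a$ diagonal. The entries of $\tilde A_e=O_b^\top A_eO_a$ satisfy
$$|\tilde A_e(j,k)|\le\min\{e^L,\ ne^{\Delta+h_{b,j}-h_{a,k}}\}.$$
Sort the $n|S|$ numbers $h_{a,j}$, shorten to $\Delta$ every gap longer than $\Delta$, and translate the smallest to $0$. The resulting numbers $h'_{a,j}$ lie in $[0,n|S|\Delta]\subset[0,1/s]$.

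Put $h''=h-h'$. If $h''_{a,k}>h''_{b,j}$, a shortened gap separates the two numbers, so $h'_{a,k}-h'_{b,j}\ge\Delta$. Consequently every entry of $e^{-h_b''}\tilde A_ee^{h_a''}$ has modulus at most $\max(e^L,n)$, and this matrix has norm at most $e^J$.

Multiplying along a path $w:a\to b$ gives $\|X_b^{-1}A_wX_a\|\le e^{1/s+J|w|}$. By (5),
$$\phi_b(A_wy)\le U_b(A_wy)\le e\,n^{1+s/2}e^{sJ|w|}U_a(y)\le3n\,e^{sJ|w|}U_a(y).\qquad∎$$

Let $\mathbb Q$ be an ergodic shift-invariant law on the infinite paths of $\mathcal G$, and let $\lambda(\mathbb Q)$ be its top Lyapunov exponent. Denote by $\tau_K$ the total variation distance between the laws of the first $K$ edges under $\mathbb Q$ and under $\mathbb P$.

**Proposition 2 (Uniform lower certificate).** There is $D=\Pi^{O(1)}$ with the following property. If $K\ge1$ and $\tau_K\le1/D$, there are matrices $(B_e)_{e\in E}$, of a common order between $1$ and $n$, such that:

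1. $\|B_e^{\pm1}\|\le e^{DL}$ for every edge;
2. $\|B_w\|/\|A_w\|$ is bounded over all paths;
3. for every node $a$ and unit vector $y$, with $w$ the random path of length $K$,
$$\mathbb E_a\log|B_wy|\ge K\big(\lambda(\mathbb Q)-\varepsilon L\big)-DL.\tag{11}$$

In particular, $\lambda\ge\lambda(\mathbb Q)-\varepsilon L-DL/K$.

*Proof.* The last assertion follows by iterating (11) and using item 2. Put $\mu=\lambda(\mathbb Q)-\varepsilon L$, so that $|\mu|\le2L$.

*Step 1: reductions.* Call a family of subspaces $(V_a)$ invariant if $A_eV_a\subset V_b$ for every $e:a\to b$. Its members have equal dimension, by invertibility and strong connectivity. In orthonormal bases adapted to a maximal chain of invariant families, the $A_e$ are block triangular. The diagonal blocks still satisfy Assumption 1.

The top exponent of a bounded block triangular cocycle over an ergodic system is the largest top exponent of its diagonal blocks [17]. We replace the matrices by a block that realizes $\lambda(\mathbb Q)$, and again call its order $n$. This does not increase $\|A_w\|$ or $\Pi$. The only invariant families are now the trivial ones.

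The top exponent of a bounded invertible cocycle is the mean logarithmic expansion under some ergodic invariant measure on its projective bundle [18, Chapter 6]. Apply this to the transposed cocycle over the inverse shift. We obtain a stationary ergodic process of edges and directions $(e_t,[\zeta_t])$, whose edges have law $\mathbb Q$, with
$$\zeta_t=A_{e_t}^\top\zeta_{t+1},\qquad\mathbb E_{\mathbb Q}\log(|\zeta_0|/|\zeta_1|)=\lambda(\mathbb Q).$$

*Step 2: a norm adapted to record times.* Let $\mathcal K$ be the set of families $H=(H_a)$ of $s$-seminorms with $\sum_{a,j}H_a(u_j)=1$ and
$$H_b(A_ey)\le e^{sJ}H_a(y)\qquad\forall e:a\to b,\ y\in\mathbb R^n.\tag{12}$$
This set is convex and contains a multiple of $|\cdot|^s$. It is compact for uniform convergence on the sphere, because $|H_a(x)-H_a(y)|\le|x-y|^s$. The zero sets of any $H\in\mathcal K$ form an invariant family, so each $H_a$ is an $s$-norm.

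For $H\in\mathcal K$, define
$$H_a^*(\zeta)=\max_{y\ne0}\frac{|\langle\zeta,y\rangle|^s}{H_a(y)},\qquad z_t=\log H^*_{a_t}(\zeta_t)+s\mu t,\qquad R=\frac{(z_0-\max_{t\ge1}z_t)_+}{3sJ}.$$
The differences $z_t-z_{t+1}$ are stationary and ergodic, with mean $s\varepsilon L$. By (12) they are at most $3sJ$. Hence $z_t/t\to-s\varepsilon L$ and $0\le R\le1$.

The first $k$ shifts of $3sJR$ sum to $\max_{t\ge0}z_t-\max_{t\ge k}z_t$. The ergodic theorem therefore gives
$$\mathbb E_{\mathbb Q}R=\frac{\varepsilon L}{3J}\ge\frac\varepsilon{6n}.$$

Consider the family of $s$-seminorms, not all zero,
$$\phi_a(y)=\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\{a_0=a\}}\,R\,\frac{|\langle\zeta_0,y\rangle|^s}{H_a^*(\zeta_0)}\Big].$$
It depends continuously on $H$, since convergence in $\mathcal K$ makes the $z_t$ converge uniformly in $t$ and in the sample. The map $\phi\mapsto\phi^\sharp$ is continuous because $J\ge L$, and $\phi^\sharp$ satisfies (12).

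After normalization, $H\mapsto\phi^\sharp$ is thus a continuous self-map of $\mathcal K$. Schauder's theorem gives $H\in\mathcal K$ and $\theta>0$ with $\phi^\sharp=\theta H$. Fix this $H$, and let $X_a=[x_{a,j}]$ be Auerbach bases of the $H_a$. By (6),
$$\theta n|S|\ge\sum_{a,j}\phi_a(x_{a,j})\ge\mathbb E_{\mathbb Q}R,\qquad\text{so}\qquad\theta\ge\frac{\varepsilon\omega}{6n^2}.$$

*Step 3: every vector has a chance of sustained growth.* For $y\ne0$, put
$$Y_t=e^{-s\mu t}H_{a_t}(G_ty),\qquad W_a(y)=\mathbb E_a\min_{0\le t\le K}Y_t.$$
We have $\langle\zeta_t,G_ty\rangle=\langle\zeta_0,y\rangle$. On the event $R>0$, it follows that
$$Y_t\ge|\langle\zeta_0,y\rangle|^se^{-z_t}\ge|\langle\zeta_0,y\rangle|^se^{-z_0}\qquad\forall t\ge0.$$
Hence $\phi_a(y)$ is at most the $\mathbb Q$-mean of $\mathbf 1_{\{a_0=a\}}\min_{t\le K}Y_t$. This variable depends on the first $K$ edges and lies in $[0,H_a(y)]$. Therefore
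$$\phi_a\le W_a+\tau_KH_a.$$

Since $Y_{t+1}\le e^{3sJ}Y_t$, we have $\min_{k\le t\le k+K}Y_t\le e^{3sJk}\min_{0\le t\le K}Y_t$. The Markov property and $|\mu|\le2J$ then give
$$\mathbb E_aW_{a_k}(G_ky)\le e^{5sJk}W_a(y).$$
By (12), the same bound holds for $H$. As $5sJ=1/(2T)$, summing the series yields $U_a\le3T(W_a+\tau_KH_a)$. Lemma 5 now gives
$$\theta H_a\le9nT(W_a+\tau_KH_a).$$

Put $\kappa=\varepsilon\omega/(108n^3T)$. If $\tau_K\le\kappa$, then $W_a\ge\kappa H_a$. Since $\min_tY_t\le Y_0$, we conclude that
$$\mathbb P_a\Big(\min_{0\le t\le K}Y_t\ge\tfrac\kappa2Y_0\Big)\ge\tfrac\kappa2\qquad\text{for every }a\text{ and every }y\ne0.\tag{13}$$

*Step 4: renewal.* Set $B_e=X_b^{-1}A_eX_a$. Item 2 is clear. By (5) and (12), $\|B_e\|\le ne^J\le e^{2J}$, and Lemma 4 gives $\|B_e^{-1}\|\le e^{6nJ/\omega}$. This proves item 1. By (5), we also have $n^{-1}|c|^s\le H_a(X_ac)\le n|c|^s$. It follows that $Y_{t+1}\ge Y_t/(2n^2)$.

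Let $t_0=0$, and let $t_{i+1}$ be the first time $t>t_i$ with $Y_t<\frac\kappa2Y_{t_i}$. Let $N$ be the number of indices $i\ge0$ with $t_i\le K$. By (13) and the strong Markov property, $\mathbb E_aN\le2/\kappa$. Moreover $Y_K\ge(\kappa/(4n^2))^NY_0$. Starting from $y=X_ac$ with $|c|=1$, we obtain
$$\mathbb E_a\log|B_wc|\ge K\mu-\frac1s\Big(\frac2\kappa\log\frac{4n^2}\kappa+2\log n\Big).$$
Since $1/s\le20nTL$ and $1/\kappa\le\Pi^{O(1)}$, this proves (11). ∎

**Proposition 3 (Moments of inverse polynomial order).** There is an absolute constant $C$ such that the following holds with $q=1/(L\Pi^C)$ and $\bar\rho=e^{\lambda+3\varepsilon L}$. The series
$$H_a(x)=\sum_{k\ge0}\bar\rho^{\,-qk}\,\mathbb E_a\|G_kx\|_q^q$$
converge and define $q$-norms satisfying
$$\sum_{e:a\to b}p(e)H_b(A_ex)\le\bar\rho^{\,q}H_a(x).\tag{14}$$

*Proof.* Let $\Lambda=\lim_kk^{-1}\log\sum_{|w|=k}p(w)\|A_w\|^q$. The subadditive variational principle [19] states that
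$$\Lambda=\sup_{\mathbb Q}\big(q\lambda(\mathbb Q)-I(\mathbb Q)\big),\qquad I(\mathbb Q)=-h(\mathbb Q)-\mathbb E_{\mathbb Q}\log p(e_0)\ge0.$$
Here $\mathbb Q$ ranges over shift-invariant laws on paths, $h$ is the entropy rate, and $\lambda(\mathbb Q)=\lim_kk^{-1}\mathbb E_{\mathbb Q}\log\|G_k\|$. The functional is affine and upper semicontinuous, so it has an ergodic maximizer $\mathbb Q$. Comparing with $\mathbb P$ gives $I(\mathbb Q)\le2qL$.

Let $\xi'$ be the law of $a_0$ under $\mathbb Q$. The conditional entropy of the first $K$ edges given $a_0$ is at least $Kh(\mathbb Q)$. Their relative entropy with respect to the chain $\mathcal G$ started from $\xi'$ is therefore at most $KI(\mathbb Q)$. By Pinsker's inequality, the two laws are within $\sqrt{KqL}$ in total variation.

It remains to compare $\xi'$ with $\xi$. Let $g=\xi'/\xi$, and let $F$ be a nonempty proper superlevel set of $g$. The edges leaving $F$ and those entering $F$ have the same total weight $\sum\omega_e$, which is at least $\omega$. So one step of the chain from $\xi'$ reduces the mass of $F$ by at least $\omega(\min_Fg-\max_{S\setminus F}g)$. By the case $K=1$, this reduction is at most $\sqrt{qL}$. Summing over the gaps between values of $g$ gives $|g-1|\le\sqrt{qL}/\omega^2$. Thus
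$$\tau_K\le\sqrt{qL}\,\big(\sqrt K+\omega^{-2}\big).$$

Take $K=\lceil D/\varepsilon\rceil$, and choose $C$ so that $\tau_K\le1/D$. Proposition 2 gives $\Lambda\le q\lambda(\mathbb Q)\le q(\lambda+2\varepsilon L)$. The series therefore converge, and (14) follows by shifting the index. ∎

## 5 Approximation of the Probabilistic Spectral Radius: Three Constructions

The proofs below give an error factor of at most $e^{5\varepsilon L}$. The stated results follow on replacing $\varepsilon$ by $\varepsilon/5$.

### 5.1 The Quasi-Norm Template

We first keep the graph and give up convexity.

**Theorem 2 (Polynomial size without convexity).** Let $\mathcal G$ be strongly connected, let $\mathcal A$ satisfy Assumption 1, and let $\varepsilon\in(0,1)$. There are $q\in(0,1]$ with $1/q\le L\Pi^{O(1)}$, and matrices $W_a$ with at most $\Pi^{O(1)}$ rows, such that
$$f_a(x)=\|W_ax\|_q,\qquad a\in S,$$
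is an LMF on $\mathcal G$ with rate $e^{\varepsilon L}\rho_0(\mathcal A,\mathcal G)$.

*Proof.* Fix $a$. The function in Proposition 3 has the form $H_a(x)=\sum_\zeta|\langle\zeta,x\rangle|^q$, for a countable family of nonzero vectors $\zeta$. With an Auerbach basis $[x_j]$, put $\pi(\zeta)=\sum_j|\langle\zeta,x_j\rangle|^q$. These weights sum to $n$.

Draw $\zeta$ with probability $\pi(\zeta)/n$. When $H_a(x)=1$, the variable $|\langle\zeta,x\rangle|^q/\pi(\zeta)$ has mean $1/n$, and it lies in $[0,1]$ by (6). It is an increasing function of the polynomial $\langle\zeta,x\rangle^2/\pi(\zeta)^{2/q}$.

Apply Lemma 2 with $\eta=q\varepsilon L/(4n)$. We obtain $m\le\Pi^{O(1)}$ samples such that
$$\|W_ax\|_q^q:=\frac nm\sum_{i=1}^m\frac{|\langle\zeta_i,x\rangle|^q}{\pi(\zeta_i)}$$
approximates $H_a(x)$ with relative error at most $q\varepsilon L/4$, for all $x$. By (14),
$$\sum_{e:a\to b}p(e)\|W_bA_ex\|_q^q\le e^{q(\lambda+4\varepsilon L)}\|W_ax\|_q^q.\tag{15}$$
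Concavity of the logarithm gives (2). ∎

**Example 1.** For the delayed walk, $n$ terms suffice. Consider the irreducible nonnegative operator $(M_qc)(v)=2^{q\operatorname{sgn}z}\,\mathbb Ec(v_1)$, where $v=(j,z)\in V$. Let $\alpha(q)$ be its Perron root and $c$ a positive eigenvector, extended by $1$ to the fixed coordinates. Then
$$f(x)=\Big(\sum_vc(v)|x_v|^q\Big)^{1/q}$$
is an LMF on the one-node graph $\mathcal C$, with rate $\max(1,\alpha(q))^{1/q}$. Since $M_0$ is doubly stochastic and $\sum_z\operatorname{sgn}z=0$, we have $\alpha(0)=1$ and $\alpha'(0)=0$. The rate therefore tends to $\rho_0=1$ as $q\to0$.

### 5.2 The Ellipsoid Lift

We next convert the quasi-norms into quadratic norms on an exact lift. Its nodes store a rounded image of an ellipsoid under the past modes.

**Theorem 3 (Nearly optimal exact lifts).** Let $\mathcal G$ be strongly connected, let $\mathcal A$ satisfy Assumption 1, and let $\varepsilon\in(0,1)$. There is an exact lift of $\mathcal G$ with at most
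$$\Pi^{O(n+\varepsilon^{-1}\log(2n))}$$
nodes that has an LMF of quadratic norms with rate $e^{\varepsilon L}\rho_0(\mathcal A,\mathcal G)$.

*Proof.* Let $\zeta_{a,1},\dots,\zeta_{a,m}$ be the rows of $W_a$ in (15). For an invertible matrix $Y$, define
$$\Phi_a(Y)=\Big(\sum_j|Y^\top\zeta_{a,j}|^q\Big)^{1/q},\qquad f_{a,Y}(x)=\Phi_a(Y)\,|Y^{-1}x|.$$
The quadratic norm $f_{a,Y}$ is unchanged when $Y$ is rescaled. Substitute $x=Y\gamma$ in (15), and integrate over a standard Gaussian vector $\gamma$. This gives $\sum_{e:a\to b}p(e)\Phi_b(A_eY)^q\le e^{q(\lambda+4\varepsilon L)}\Phi_a(Y)^q$. Equivalently,
$$\sum_{e:a\to b}p(e)f_{b,A_eY}(A_ex)^q\le e^{q(\lambda+4\varepsilon L)}f_{a,Y}(x)^q.\tag{16}$$

Put $\Gamma=ne^{2L}$. We claim that there are sets $\mathcal Y_a$ of at most $\Pi^{O(n)}$ matrices such that each $Y$ has a *rounding* $Y'\in\mathcal Y_a$ with $f_{a,Y'}\le\Gamma f_{a,Y}$.

Normalize $\Phi_a(Y)=1$. Let $r_j$ be the least integer power of $e^L$ that is at least
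$$\max\{|Y^\top\zeta_{a,j}|,\ (qL/m)^{1/q}\}.$$
Each $r_j$ has at most $1+(qL)^{-1}\log(m/(qL))\le\Pi^{O(1)}$ possible values. Also $\sum_jr_j^q\le e^{qL}(1+qL)\le e^{2qL}$.

Among the vectors $\zeta_{a,j}/r_j$, choose $n$ with the largest determinant in modulus. Let $Z$ have these vectors as rows, and put $Y'=Z^{-1}$. There are at most $\Pi^{O(n)}$ possible outcomes. Cramer's rule gives $\|Y'^\top\zeta_{a,j}\|_\infty\le r_j$, so $\Phi_a(Y')\le\sqrt n\,e^{2L}$. The rows of $ZY$ have length at most one, so $|Y'^{-1}x|\le\sqrt n\,|Y^{-1}x|$. This proves the claim.

Let $K=\lceil(2+\log n)/\varepsilon\rceil$, so that $\Gamma^{1/K}\le e^{\varepsilon L}$. The nodes of the lift are the triples $(a,Y,w)$, where $Y\in\mathcal Y_a$ and $w$ is a path from $a$ with $|w|<K$. For each edge $e$ that continues $w$ and ends at $b$, add an edge with the label and probability of $e$. It leads to $(a,Y,we)$ if $|w|<K-1$, and to $(b,(A_{we}Y)',\emptyset)$ otherwise.

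To the node $(a,Y,w)$, with $w$ ending at $a'$, attach the norm $\Gamma^{|w|/K}f_{a',A_wY}$. By (16) and the rounding inequality, these norms form an LMF with rate $e^{\lambda+5\varepsilon L}$.

Keep a terminal component. Its stationary path projects to a stationary Markov path with the transition probabilities of $\mathcal G$, so the lift is exact. It has at most $|S|\,\Pi^{O(n)}K|E|^K\le\Pi^{O(n+K)}$ nodes. ∎

**Remark 2.** Take the fair coin, $L=1$, and a fixed $\varepsilon<\log2$. By Theorems 1 and 3, the worst-case number of nodes of the best exact lift lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. This holds both for quadratic norms and for arbitrary norms. By Proposition 1, the step and path lifts are not optimal.

### 5.3 The Sampled Step Lift

Finally, we keep quadratic norms and let the law change.

**Definition 5 (The sampled step lift).** Given $K\ge2$ and $m\ge1$, draw for each node $a$ independent paths $w_{a,1},\dots,w_{a,m}$ of length $K$ according to $\mathbb P_a$. Join $a$ to the end of each $w_{a,j}$ by a new chain of $K$ edges with the same labels. The first edge of each chain has probability $1/m$, and the others have probability $1$. Let $\hat{\mathcal G}$ be a terminal component of this graph.

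The graph $\hat{\mathcal G}$ has at most $|S|mK$ nodes and edges. Its construction does not use the matrices.

**Theorem 4 (Polynomial size without conservation of the law).** Let $\mathcal G$ be strongly connected, let $n\ge1$, and let $\varepsilon,\beta\in(0,1)$. There are $K\le\Pi^{O(1)}$ and $m\le\Pi^{O(1)}\log(2/\beta)$ for which the following holds with probability at least $1-\beta$. Simultaneously for all $L\ge1$ and all $n$-dimensional $\mathcal A$ satisfying Assumption 1,
$$e^{-\varepsilon L}\rho_0(\mathcal A,\mathcal G)\le\rho_0(\mathcal A,\hat{\mathcal G})\le e^{\varepsilon L}\rho_0(\mathcal A,\mathcal G),$$
and $\hat{\mathcal G}$ has an LMF of quadratic norms with rate $e^{\varepsilon L}\rho_0(\mathcal A,\mathcal G)$.

*Proof.* We first associate two families of matrices with each $\mathcal A$. Proposition 2, with $\mathbb Q=\mathbb P$, gives a family $(B_e)$ satisfying (11).

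Let $X_a=[x_{a,j}]$ be Auerbach bases of the $q$-norms in Proposition 3, and put $B'_e=X_b^{-1}A_eX_a$. Write $\|\cdot\|_F$ for the Frobenius norm. For the random path $w$ of length $k$, (5) and (14) give
$$\mathbb E_a\|B'_w\|_F^q\le n^q\sum_j\mathbb E_aH_{a_k}(G_kx_{a,j})\le n^2\bar\rho^{\,qk}.\tag{17}$$
For $k=1$ this implies $\|B_e'\|^q\le n^2\bar\rho^{\,q}/\omega$. By Lemma 4, there is $D'=\Pi^{O(1)}$, independent of $\mathcal A$ and $L$, such that all the $B_e^{\pm1}$ and $(B_e')^{\pm1}$ have norm at most $e^{D'L}$.

Let $K$ be the least integer that is at least $2$, $D/\varepsilon$ and $2\log n/(q\varepsilon L)$. It does not depend on $L$, because $qL=\Pi^{-C}$.

At each node, apply Lemma 2 to the polynomials $\|C_wY\|_F^2$. The variables are the entries of the $n\times n$ matrices $Y$ and $(C_e)_{e\in E}$, and $C_w$ is the product along $w$. There are $(|E|+1)n^2$ variables, and the degree is $2K+2$. Take $\eta=\varepsilon/(2D')$ and failure probability $\beta/|S|$. This gives the stated bound on $m$ and an event of probability at least $1-\beta$ that does not depend on $\mathcal A$. We work on this event.

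The functions $|B_wy|^2$ and $\|B_w'\|_F^2$ are of this form, after padding with zeros if needed. As $w$ varies, each of $\log|B_wy|$ and $\log\|B'_w\|_F$ stays in an interval of length $2KD'L$. Their sample means are therefore within $K\varepsilon L$ of their expectations. By (11), (17) and Jensen's inequality, for every node $a$ and unit vector $y$,
$$\frac1m\sum_j\log|B_{w_{a,j}}y|\ge K(\lambda-3\varepsilon L),\tag{18}$$
$$\frac1m\sum_j\log\|B'_{w_{a,j}}\|\le K(\lambda+5\varepsilon L).\tag{19}$$

Iterating (18) and using item 2 of Proposition 2 gives $\rho_0(\mathcal A,\hat{\mathcal G})\ge e^{\lambda-3\varepsilon L}$.

For the upper bound, put $\rho=e^{\lambda+5\varepsilon L}$ and $f_a(x)=|X_a^{-1}x|$ for $a\in S$. At an interior node of a chain, with remaining path $w'$ ending at $b$, use the quadratic norm $\rho^{-|w'|}f_b(A_{w'}x)$. Inequality (2) holds with equality at interior nodes, and it follows from (19) at the nodes of $S$. This is the required LMF, and it also bounds $\rho_0(\mathcal A,\hat{\mathcal G})$ from above. ∎

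**Remark 3.** On the event of Theorem 4, an LMF on $\hat{\mathcal G}$ with rate below $e^{-\varepsilon L}$ proves almost sure stability under the original law. Such an LMF exists whenever $\rho_0(\mathcal A,\mathcal G)<e^{-2\varepsilon L}$. It is specified by the rate and the $|S|$ matrices $X_a$, and it is checked by computing the $|S|m$ operator norms in (19). Because the event is uniform in $\mathcal A$, the conclusion remains valid if the modes are designed after the sample is drawn.

## 6 Conclusion

Law-preserving lifts with norms, or with polynomials of fixed degree, can require exponentially many nodes to certify almost sure stability. This happens even for two well-conditioned modes with a large stability margin, in contrast with mean square and worst-case stability. For invertible modes, fixed accuracy and a fixed graph, the exponent is determined up to a factor $\log n$. Polynomial size is recovered by giving up either convexity or exact conservation of the law.

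The polynomial bounds have large degrees, which we have not tried to reduce, and Theorems 2 and 3 are existence statements. We leave open whether the factor $\log n$ is necessary, and whether the graph of Theorem 4 can be built deterministically in polynomial time.
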